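# On the Gap Between Branch Problems and the Tightened NLP for Optimization Problems in Abs-Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the linear independence kink qualification (LIKQ) can be recovered from the Mangasarian–Fromovitz constraint qualification (MFCQ) on the branch problems of an unconstrained problem in abs-normal form. We assume MFCQ for every branch problem of the counterpart MPEC in which at most $k$ degenerate complementarity pairs are tightened. If $r+d$ kinks are active and their gradients have rank $r$, three regimes occur. For $r\le 2k+1$, LIKQ holds. For $r=2k+2$, the defect $d$ can be arbitrarily large, yet B-stationarity is always certified by $d+1$ multipliers and can be decided in polynomial time from rational derivatives. No abs-normal form with defect $d$ admits fewer multipliers for all objectives. For each $r\ge 2k+3$, deciding B-stationarity is coNP-complete and exponentially many multipliers may be needed. We also find the sharp bound on $d$ in terms of the switching depth, and we show that for general equality constrained MPECs hardness sets in one dimension earlier. The case $k=0$ corrects a lemma and a remark in a preprint of Hegerhorst-Schultchen, Kirches and Steinbach.

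**Keywords:** Non-smooth optimization, abs-normal form, MPECs, constraint qualifications, B-stationarity

**AMS Subject Classification:** 90C30, 90C33, 90C46, 90C60

## 1 Introduction

An objective built from smooth functions and absolute values can be written in abs-normal form [4], and its minimization is then a Mathematical Program with Equilibrium Constraints (MPEC) [7]. At a point with $m$ active kinks, first order optimality is a statement about $2^m$ smooth branch problems. Under LIKQ a single multiplier settles all of them [5]. Without any qualification the test is coNP-complete [14].

The comparison in [7] uses MFCQ in two ways. It is imposed either on the branch problems, where no degenerate pair is fixed at zero, or on the tightened NLP, where all of them are. The second condition is equivalent to LIKQ. In this paper we ask how many pairs have to be tightened before MFCQ forces LIKQ, and what is left of the optimality test if we tighten fewer.

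**Notation.** We write $[a]^\pm:=\max(\pm a,0)$, componentwise for vectors, and abbreviate the signs $\pm1$ by $\pm$. A signature $\sigma\in\{-1,0,1\}^m$ is *definite* if it has no zero entry. Statement numbers of [7] refer to the preprint of June 25, 2018.

**Definition 1** (Abs-Normal Form and Counterpart MPEC)**.** A function $\phi$ of $x\in\mathbb R^n$ is given in *abs-normal form* if

$$\phi(x)=f(x,|z|),\qquad z=F(x,|z|)\in\mathbb R^s, \tag{1}$$

where $f$ and $F$ are $\mathcal C^1$ and $F_i$ depends only on $x,|z_1|,\dots,|z_{i-1}|$. Its *counterpart MPEC* is the problem

$$\min_{y,u,v}\ \varphi(y,u,v)\quad\text{s.t.}\quad c(y,u,v)=0,\quad 0\le u\perp v\ge0 \tag{2}$$

with $\varphi=f(y,u+v)$ and $c=u-v-F(y,u+v)$. A point $\hat x$ with $\hat z=z(\hat x)$ corresponds to $(\hat y,\hat u,\hat v)=(\hat x,[\hat z]^+,[\hat z]^-)$.

Problem (2) with arbitrary $\mathcal C^1$ functions $\varphi$ and $c$ is called a *general MPEC*. We always fix a feasible point and set $\mathcal U_+=\{i:\hat u_i>0\}$, $\mathcal V_+=\{i:\hat v_i>0\}$, $\mathcal D=\{i:\hat u_i=\hat v_i=0\}$ and $m=|\mathcal D|$. For a counterpart MPEC, $\mathcal D$ is the set of active kinks.

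**Definition 2** (Rank, Defect and Depth)**.** Let $Z=\partial_1F$ and $L=\partial_2F$ at $(\hat x,|\hat z|)$, let $\hat\Sigma=\operatorname{diag}(\operatorname{sign}\hat z)$, and put

$$\tilde Z=[(I-L\hat\Sigma)^{-1}Z]_{i\in\mathcal D},\qquad \tilde L=[(I-L\hat\Sigma)^{-1}L]_{i,j\in\mathcal D}.$$

The *rank* is $r=\operatorname{rank}\tilde Z\le n$ and the *defect* is $d=m-r$. Thus LIKQ means $d=0$. The *depth* $\nu$ is the least number of layers into which $\mathcal D$ can be divided such that $\tilde L_{ij}\ne0$ only if $j$ lies in an earlier layer than $i$.

The matrix $\tilde L$ is strictly lower triangular, and $\nu$ is at most the nesting depth of the absolute values in (1).

**Definition 3** ($k$-MFCQ)**.** For $\sigma\in\{-1,0,1\}^{\mathcal D}$, the problem NLP($\sigma$) is obtained from (2) by replacing complementarity with

$$\begin{aligned}&u_i\ge0,\ v_i=0&&\text{if } i\in\mathcal U_+\text{ or }\sigma_i=+,\\ &u_i=0,\ v_i\ge0&&\text{if } i\in\mathcal V_+\text{ or }\sigma_i=-,\\ &u_i=0,\ v_i=0&&\text{if }\sigma_i=0.\end{aligned}$$

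For an integer $k\ge0$, we say that *$k$-MFCQ* holds if NLP($\sigma$) satisfies MFCQ at $(\hat y,\hat u,\hat v)$ for every $\sigma$ with at most $k$ zero entries.

Definite signatures give the branch problems, and $\sigma=0$ gives the tightened NLP [13]. For a counterpart MPEC, 0-MFCQ says that $[\Sigma(I-L\Sigma)^{-1}Z]_{i\in\mathcal D}\,\zeta>0$ is solvable for the definite signature matrix $\Sigma$ of every branch. Hence $k$-MFCQ implies the kink qualification MFKQ of [15].

Lemma 16 of [7] asserts that 0-MFCQ already implies MPEC-MFCQ, and hence LIKQ. Its proof infers full row rank of $Z$ from the existence of a strictly feasible direction. This step fails.

**Example 4.** Let $z_1=x_1$, $z_2=x_2$, $z_3=|z_1|-|z_2|$ and $\hat x=0$. All eight definite signatures occur, so 0-MFCQ holds. But three kinks are active in the plane, so LIKQ fails.

**Contributions.** We prove the classification in Table 1. There, $N$ is the number of multipliers needed to certify B-stationarity on all branches, for the worst objective (Def. 7).

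| | $r\le2k$ | $r=2k+1$ | $r=2k+2$ | $r\ge2k+3$ |
|---|---|---|---|---|
| Counterpart MPECs | $d=0$ | $d=0$ | any $d$; $N=d+1$; polynomial test | hard | 
| General MPECs (2) | $d=0$ | any $d$; $N=1$ | hard | hard |

*Table 1: Consequences of $k$-MFCQ. "Hard" means that deciding B-stationarity is coNP-complete and that $N\ge2^{d-2}/(d-1)$ occurs for every $d\ge3$. For general MPECs, $r$ and $d$ are given in Def. 5.*

Props. 10 and 12 show that $k$-MFCQ implies the sharp bound $d\le(\nu-1)[r-2k-1]^+$. Prop. 13 shows that every counterpart MPEC has $N\ge d+1$, and Prop. 16 shows that this minimum is attained whenever $k$-MFCQ holds with $r=2k+2$. Prop. 18 gives hardness one dimension higher, and Prop. 19 treats general MPECs.

For $k=0$, MFCQ on all branches thus makes the optimality test polynomial in two variables, however many kinks meet. In three variables the test is coNP-complete, even at M-stationary points satisfying MFKQ. The remark at the end of Section 3 of [7], which confines the costly case to violations of MFKQ, therefore does not hold unless P = NP.

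The sequels [8] compare qualifications of linear independence, Mangasarian–Fromovitz, Abadie and Guignard type for constrained abs-normal problems. The simplified B-stationarity conditions in [11, 3, 2] restrict the signs of fixed components of all linear dependences among the constraint gradients. By contrast, $k$-MFCQ only counts signs (Lemma 6), and their positions may change with the dependence. The hardness result of [14] imposes no qualification and lets the dimension grow. Polynomial tests in fixed dimension are given in [16] for max-min formulas and for differences of convex formulas of fixed depth. Our polynomial class bounds neither dimension nor depth.

Several ideas are borrowed. The threshold $2k+2$ parallels the classical one for neighborly polytopes, and Lemma 6 resembles their Gale diagram criterion [6]. Our examples adapt the deformation of the moment curve that Joswig and Ziegler [10] use to construct neighborly cubical polytopes. The lower bounds on $N$ use Tarsi's lemma [1] and Jeroslow's parity argument [9].

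**Structure.** Section 2 translates $k$-MFCQ and B-stationarity into linear algebra. Section 3 relates $k$-MFCQ to LIKQ, and Section 4 treats B-stationarity for counterpart MPECs. Section 5 compares with general MPECs, and Section 6 concludes. An appendix contains the linearization of the counterpart MPEC.

## 2 Some Prerequisites about Branch Problems and Multipliers

In this section we collect first order facts about (2). All derivatives are taken at the fixed point. We number the degenerate pairs $1,\dots,m$, keeping their order.

**Definition 5** (Dependences and the Relaxed Cone)**.** Let $K$ be the left kernel of $[\,\partial_yc\ \ \partial_{u_{\mathcal U_+}}c\ \ \partial_{v_{\mathcal V_+}}c\,]$. Put $d=\dim K$ and $r=m-d$. For $i\in\mathcal D$ define linear forms on $K$ by

$$\kappa_i^+(\lambda)=\lambda^T\partial_{u_i}c,\qquad \kappa_i^-(\lambda)=\lambda^T\partial_{v_i}c.$$

An index $i$ is *positive* (*negative*) for $\lambda$ if both values are positive (negative). In either case it is *signed*. The *relaxed cone* is

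$$\mathcal R=\Big\{(u,v)\in\mathbb R^m_{\ge0}\times\mathbb R^m_{\ge0}:\ \sum_{i}(u_i\kappa_i^++v_i\kappa_i^-)=0\text{ on }K\Big\},$$

and $\mathcal T$ is the set of its elements with $u\perp v$.

MPEC-LICQ means $d=0$. The elements of $\mathcal R$ are the degenerate components of the linearized feasible directions of the relaxed NLP. Since $\mathcal R$ is cut out of an orthant by $d$ equations, it is generated by its extreme rays, and each of these has at most $d+1$ nonzero components. We call $(u_i,v_i)$ a *zero pair* if both entries vanish.

**Lemma 6** (Dual Form of $k$-MFCQ)**.** *The condition $k$-MFCQ holds if and only if every $0\ne\lambda\in K$ has at least $k+1$ negative indices. In this case every such $\lambda$ has at least $2k+2$ signed indices.*

*Proof.* MFCQ fails for NLP($\sigma$) if and only if some nontrivial combination of the active constraint gradients vanishes and has nonnegative coefficients on the inequalities. Let $-\lambda$ be the coefficient vector of $c$. Such a combination has $0\ne\lambda\in K$, and the coefficients of $u_i$ and $v_i$, $i\in\mathcal D$, are $\kappa_i^\pm(\lambda)$. So MFCQ fails exactly if some $0\neq\lambda\in K$ satisfies $\kappa_i^{\sigma_i}(\lambda)\ge0$ whenever $\sigma_i\ne0$.

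For given $\lambda$, a suitable $\sigma$ with at most $k$ zeros exists if and only if at most $k$ indices are negative. The last claim follows by considering $-\lambda$ as well. □

A *multiplier* is a triple $(\lambda,\mu_{\rm u},\mu_{\rm v})$ with $\partial(\varphi-\lambda^Tc-\mu_{\rm u}^Tu-\mu_{\rm v}^Tv)=0$, $[\mu_{\rm u}]_{\mathcal U_+}=0$ and $[\mu_{\rm v}]_{\mathcal V_+}=0$. For $i\in\mathcal D$ we write $\mu_i^+=\mu_{{\rm u},i}$ and $\mu_i^-=\mu_{{\rm v},i}$.

**Definition 7** (B-Stationarity and the Multiplier Number)**.** A multiplier *certifies* the branch $\sigma\in\{+,-\}^m$ if $\mu_i^{\sigma_i}\ge0$ for all $i$. The point is *B-stationary* if every branch is certified by some multiplier. The *multiplier number* $N$ is the least integer such that, for every objective for which the point is B-stationary, $N$ multipliers certify all branches.

This is the first order notion of [7, Prop. 12]. Under 0-MFCQ it is necessary for local optimality. The equation $N=1$ says that B-stationarity and strong stationarity coincide for all objectives.

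A *pattern* $\tau\in\{+,-,*\}^m$ stands for the set of branches that agree with $\tau$ wherever $\tau_i\ne*$. The branches certified by one multiplier form such a set, unless there are none. To $\tau$ belongs the face

$$\mathcal R_\tau=\{(u,v)\in\mathcal R:\ v_i=0\text{ if }\tau_i=+,\ \ u_i=0\text{ if }\tau_i=-\}.$$

**Lemma 8** (Certifying a Pattern)**.** *Suppose a multiplier with degenerate components $\bar\mu$ exists, and let $\ell(u,v)=\sum_i(\bar\mu_i^+u_i+\bar\mu_i^-v_i)$. A single multiplier certifies all branches in $\tau$ if and only if $\ell\ge0$ on $\mathcal R_\tau$. In particular, B-stationarity is equivalent to $\ell\ge0$ on $\mathcal T$.*

*Proof.* The degenerate components of the multipliers are exactly the vectors $\bar\mu_i^\pm+\kappa_i^\pm(\lambda)$, $\lambda\in K$. We need $\mu_i^+\ge0$ for $\tau_i\in\{+,*\}$ and $\mu_i^-\ge0$ for $\tau_i\in\{-,*\}$. Farkas' lemma for this system in $\lambda$ gives the first claim. The set $\mathcal T$ is the union of the faces $\mathcal R_\sigma$ with $\sigma$ definite, which gives the second. □

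For rational derivatives, deciding B-stationarity is in coNP: a branch without a certifying multiplier is a witness that can be checked by linear programming.

**Lemma 9** (Data of a Counterpart MPEC)**.** *For a counterpart MPEC, Defs. 2 and 5 give the same $r$ and $d$. We may identify $K$ with $\ker\tilde Z^T\subseteq\mathbb R^m$, and then*

$$\kappa_i^\pm(\lambda)=\pm\lambda_i-[\tilde L^T\lambda]_i,\qquad \mathcal R=\{(u,v)\ge0:\ u-v-\tilde L(u+v)\in\operatorname{im}\tilde Z\}. \tag{3}$$

*The number $N$ does not change if only objectives $f(y,u+v)$ are admitted.*

*Proof.* See Appendix A. □

For counterpart MPECs we put $K_j=\{\lambda\in K:\lambda_i=0\text{ for }i>j\}$. Then $\dim K_j\ge j-r$. Since $\tilde L$ is strictly lower triangular,

$$\lambda\in K_j\quad\Longrightarrow\quad \kappa_j^\pm(\lambda)=\pm\lambda_j\ \text{ and }\ \kappa_i^\pm(\lambda)=0\text{ for }i>j. \tag{4}$$

In particular, all signed indices of $\lambda\in K_j$ are smaller than $j$.

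## 3 Tightening Half the Rank Forces LIKQ

In this section we determine the largest defect that is compatible with $k$-MFCQ.

**Proposition 10** (Bound on the Defect)**.** *If a counterpart MPEC satisfies $k$-MFCQ, then*

$$d\le(\nu-1)\,[r-2k-1]^+. \tag{5}$$

*In particular, LIKQ holds if $\nu=1$ or $k\ge\lfloor r/2\rfloor$.*

*Proof.* Assume $d>0$. Renumber the kinks layer by layer, and let $m_j$ be the number of kinks in the first $j$ layers, with $m_0=0$. Consider a layer $j$ with $d_j:=\dim K_{m_j}>0$.

For $\lambda\in K_{m_j}$ and $i>m_{j-1}$ we have $[\tilde L^T\lambda]_i=0$, so $i$ is not signed by (3). Put $t=\min(d_j-1,m_{j-1})$. We can choose $0\ne\lambda\in K_{m_j}$ such that $[\tilde L^T\lambda]_i=0$ also for $i\le t$. Lemma 6 gives $2k+2\le m_{j-1}-t$. This forces $j\ge2$ and $t=d_j-1$. Using $d_j\ge m_j-r$ we obtain

$$m_j-m_{j-1}\le r-2k-1.$$

Let $j_0\ge1$ be the last layer with $d_{j_0}=0$. Then $m_{j_0}\le r$, and at most $\nu-1$ layers follow, each of size at most $r-2k-1$. This proves (5). □

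All examples in this paper rest on the next lemma.

**Lemma 11** (Moment Curve Criterion)**.** *Let $A,B\in\mathbb R^{d\times m}$ have the following properties.*

1. *The $d\times d$ identity is a submatrix of $A$.*
2. *$A\,(p(1),\dots,p(m))^T=0$ for every polynomial $p$ of degree at most $2k$.*
3. *Every column of $B$ has $\ell_1$-norm less than $\frac12m^{-3k-1}$.*

*Then the MPEC with $c=A(u+v)-B(u-v)$ satisfies $k$-MFCQ at the origin.*

*Proof.* Here $K=\mathbb R^d$ and $\kappa_i^\pm(\lambda)=[A^T\lambda]_i\mp[B^T\lambda]_i$. Let $\lambda\ne0$ and scale it so that $\omega=A^T\lambda$ has $\|\omega\|_\infty=1$. Then $\|\lambda\|_\infty\le1$, and $\beta:=\|B^T\lambda\|_\infty<\frac12m^{-3k-1}$. All indices in $S=\{i:\omega_i<-\beta\}$ are negative. By Lemma 6 it suffices to exclude $|S|\le k$.

Suppose $|S|\le k$, and let $p(i)=\prod_{j\in S}(i-j)^2$. Property 2 gives $\sum_{i\notin S}\omega_ip(i)=0$. For $i\notin S$ we have $1\le p(i)\le m^{2k}$ and $|\omega_i|\le\omega_i+2\beta$. Hence

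$$\sum_{i\notin S}|\omega_i|\le\sum_{i\notin S}(\omega_i+2\beta)\,p(i)\le2\beta m^{2k+1}<1.$$

For $j\in S$, apply property 2 to $p(i)=\prod_{j'\in S\setminus\{j\}}(i-j')$. This gives

$$|\omega_j|\le m^k\sum_{i\notin S}|\omega_i|\le2\beta m^{3k+1}<1.$$

Together these contradict $\|\omega\|_\infty=1$. □

For $w\in\mathbb R^m$, let $p_w$ be the polynomial of degree at most $2k$ with $p_w(i)=w_i$ for $1\le i\le2k+1$, and put

$$\eta_i(w)=w_i-p_w(i).$$

The linear form $\eta_i$ involves only $w_1,\dots,w_{2k+1}$ and $w_i$. It vanishes on the vectors in property 2.

Our abs-normal examples have $\hat x=0$ and $z_i=x_i$ for $i\le n$. They have $d$ further equations $A|z|=Bz$, of which the $j$-th expresses $z_{n+j}$ through $z_i$ and $|z_i|$ with $i<n+j$. Such a recursion is an abs-normal form with rank $n$ and defect $d$. Its forms $\kappa_i^\pm$ and its cone $\mathcal R$ are those of the MPEC in Lemma 11 (see Appendix A).

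**Proposition 12** (Sharpness)**.** *For all $k\ge0$, $r\ge2k+2$ and $\nu\ge2$ there is a piecewise linear abs-normal form in $n=r$ variables, of rank $r$ and depth $\nu$, that satisfies $k$-MFCQ and attains equality in (5).*

*Proof.* Put $b=r-2k-1$, $d=(\nu-1)b$ and $m=r+d$, and let $0<\varepsilon<\frac12m^{-3k-1}$. Define

$$z_i=x_i\quad(i\le r),\qquad \varepsilon z_{i+b}=\eta_i(|z|)\quad(2k+2\le i\le2k+1+d).$$

Lemma 11 applies, with the identity in columns $2k+2,\dots,2k+1+d$ of $A$. The first $r$ kinks form one layer, and the others form $\nu-1$ layers of size $b$. By Prop. 10 the depth cannot be smaller. □

Thus the implication in [7, Lemma 16] is valid for $\nu=1$ and for $r\le1$. It has counterexamples for all $\nu\ge2$ and $r\ge2$.

## 4 B-Stationarity Without LIKQ

In this section we first bound $N$ from below for every counterpart MPEC. We then show that the bound is attained for $r=2k+2$, and that the situation changes completely for $r=2k+3$.

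For $j\in\mathcal D$, let $\pi^j=(u,v)$ be the solution of

$$u-v=\tilde L(u+v),\qquad \min(u_j,v_j)=1,\qquad \min(u_i,v_i)=0\quad(i\ne j).$$

Forward substitution shows that it exists and is unique. Its first $j-1$ pairs are zero, and $u_j=v_j=1$. By (3) it lies in $\mathcal R\setminus\mathcal T$.

**Proposition 13** (At Least $d+1$ Multipliers)**.** *Every counterpart MPEC satisfies $N\ge d+1$ at every point. No qualification is needed.*

*Proof.* Assume $d\ge1$. Let $J$ be the set of indices $j$ for which row $j$ of $\tilde Z$ lies in the span of the preceding rows. Then $|J|=d$.

We claim that no convex combination $\pi$ of the $\pi^j$, $j\in J$, is a sum of elements of $\mathcal T$. Let $j$ be the smallest index with positive weight. Then the first $j-1$ pairs of $\pi$ are zero and pair $j$ is not. Any summand $(u,v)\in\mathcal T$ also has its first $j-1$ pairs zero. Write $u-v-\tilde L(u+v)=\tilde Z\zeta$. The first $j-1$ entries of $\tilde Z\zeta$ vanish, and so does entry $j$ because $j\in J$. Hence $u_j=v_j$, and complementarity gives $u_j=v_j=0$. As this holds for every summand, the claim follows.

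The convex cone generated by $\mathcal T$ is polyhedral. By separation there is a linear function $\ell$ with $\ell\ge0$ on $\mathcal T$ and $\ell(\pi^j)<0$ for all $j\in J$. Take $\ell$ as the objective. The point is B-stationary by Lemma 8. Choose a smallest family of multipliers that certifies all branches, with patterns $\tau^1,\dots,\tau^M$.

Let $j\in J$. Since $\pi^j$ is complementary outside pair $j$, there is a branch $\sigma$ such that $\pi^j\in\mathcal R_\tau$ for every pattern $\tau$ that contains $\sigma$ and has $\tau_j=*$. By Lemma 8, any $\tau^t$ containing $\sigma$ therefore has $\tau^t_j\ne*$.

The $M$ clauses "$\sigma\notin\tau^t$" thus form a minimally unsatisfiable formula in conjunctive normal form in which at least $d$ variables occur. By Tarsi's lemma [1], such a formula has more clauses than variables. Hence $M\ge d+1$. □

The upper bound comes from a complete description of the extreme rays of $\mathcal R$ that are not complementary. The first step is valid for general MPECs.

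**Lemma 14** (Zero Pairs)**.** *Let $k$-MFCQ hold. Let $K'\subseteq K$ be a subspace, and let $S\subseteq\mathcal D$ contain the signed indices of all $\lambda\in K'$, with $|S|\le\dim K'+2k+1$. Suppose $(u,v)\ge0$ satisfies*

$$\sum_{i\in S}(u_i\kappa_i^++v_i\kappa_i^-)=0\quad\text{on }K'.$$

*If at least $2k+1$ of the pairs in $S$ are zero, then all of them are.*

*Proof.* Remove $2k+1$ zero pairs from $S$ and call the rest $S'$. Then $|S'|\le\dim K'$. For $i\in S'$ put $b_i=u_i\kappa_i^++v_i\kappa_i^-$ if pair $i$ is nonzero, and $b_i=\kappa_i^+$ otherwise.

If some pair in $S'$ is nonzero, the forms $b_i$ are linearly dependent on $K'$. They then have a common zero $0\ne\lambda\in K'$. An index with $b_i(\lambda)=0$ is not signed. So $\lambda$ has at most $2k+1$ signed indices, contradicting Lemma 6. □

**Lemma 15** (Extreme Rays for $r=2k+2$)**.** *Let a counterpart MPEC satisfy $k$-MFCQ with $r=2k+2$. Then every extreme ray of $\mathcal R$ lies in $\mathcal T$ or is spanned by one of $\pi^{r+1},\dots,\pi^m$. For $r<j<i$, pair $i$ of $\pi^j$ has exactly one nonzero entry.*

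*Proof.* By (4), an element of $K_r$ has at most $r-1=2k+1$ signed indices, so $K_r=\{0\}$. Hence the first $r$ rows of $\tilde Z$ form a basis of its row space, and $\dim K_j=j-r$ for $j\ge r$.

We first show:

$(\ast)$ If an element of $\mathcal R$ has at least $r$ zero pairs, then its zero pairs form an initial segment of $1,\dots,m$.

Let $j\ge r$ be the last zero pair. Take $K'=K_j$ and $S=\{1,\dots,j-1\}$, so that $|S|=\dim K'+2k+1$. By (4), $S$ contains all signed indices, and the pairs after $j$ contribute nothing to the equation defining $\mathcal R$ on $K_j$. Neither does the zero pair $j$. At least $r-1=2k+1$ pairs in $S$ are zero, so Lemma 14 proves $(\ast)$.

Applied to $\pi^j$ with $j>r$, $(\ast)$ gives the second assertion of the lemma.

Now let $(u,v)\notin\mathcal T$ span an extreme ray. It has at most $d+1$ nonzero components, two of them in the same pair. So at least $m-d=r$ pairs are zero. By $(\ast)$, the zero pairs are $1,\dots,j-1$ for some $j>r$.

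Consider the face of $\mathcal R$ on which these pairs vanish. On it, the vector $u-v-\tilde L(u+v)\in\operatorname{im}\tilde Z$ vanishes in its first $r$ entries, and hence in all entries. The face is therefore cut out of an orthant by the $m-j+1$ equations

$$u_i-v_i=[\tilde L(u+v)]_i,\qquad j\le i\le m.$$

So our ray has at most $m-j+2$ nonzero components. All $m-j+1$ pairs from $j$ on are nonzero, and equation $j$ gives $u_j=v_j>0$. Each later pair therefore has exactly one nonzero entry, and $(u,v)$ is a multiple of $\pi^j$. □

**Proposition 16** (Exactly $d+1$ Multipliers)**.** *Let a counterpart MPEC satisfy $k$-MFCQ with $r=2k+2$. Then the $2^m$ branches can be partitioned into $d+1$ patterns, independent of the objective, such that the point is B-stationary if and only if each pattern is certified by a single multiplier. Consequently $N=d+1$. For rational derivatives, B-stationarity can be decided in polynomial time, with $k$, $n$ and $\nu$ unrestricted.*

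*Proof.* For a pattern $\tau$ let $E(\tau)=\{j>r:\pi^j\in\mathcal R_\tau\}$. Start with the single pattern $(*,\dots,*)$, for which $|E|=d$.

As long as some current pattern has $E(\tau)\ne\emptyset$, let $j=\max E(\tau)$. Both entries in pair $j$ of $\pi^j$ are positive, so $\tau_j=*$. Replace $\tau$ by the two patterns with $\tau_j=+$ and $\tau_j=-$. Neither of their faces contains $\pi^j$. For every other $j'\in E(\tau)$ we have $j'<j$, and by Lemma 15 the vector $\pi^{j'}$ lies in exactly one of the two faces.

Each split thus adds one pattern and lowers $\sum_\tau|E(\tau)|$ by one. After $d$ splits we have a partition into $d+1$ patterns with $E(\tau)=\emptyset$.

The extreme rays of a face are extreme rays of $\mathcal R$. By Lemma 15, each final face $\mathcal R_\tau$ is generated by elements of $\mathcal T$. At a B-stationary point, $\ell\ge0$ on $\mathcal T$ and hence on $\mathcal R_\tau$. Lemma 8 then provides a multiplier for $\tau$. The converse is immediate, and Prop. 13 gives $N=d+1$.

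Once its signs are known, $\pi^j$ solves a triangular linear system with coefficients taken from $\tilde L$. So forward substitution involves only numbers of polynomial encoding length. The test consists of computing the patterns and solving $d+1$ linear feasibility problems. □

By Prop. 12, this class contains forms of every defect for every $k$.

We turn to $n=r=2k+3$. The additional dimension lets us impose linear inequalities on the signature. Let affine functions with integer coefficients be given,

$$g_t(\xi)=g_{t0}+\sum_{j=1}^qg_{tj}\xi_j,\qquad t=1,\dots,q'.$$

Put $o=2k+2$, $n=o+1$, $d=q+q'$, $m=n+d$, and

$$\Gamma=1+\sum_{t=1}^{q'}\sum_{j=0}^q|g_{tj}|,\qquad \delta=\frac1{4\Gamma m^{3k+1}},\qquad \varepsilon=\frac\delta8,\qquad \rho=\frac{m^{2k}}\varepsilon.$$

Define $z_i=x_i$ for $i\le n$, and

$$\begin{aligned}\varepsilon z_{i+1}&=\eta_i(|z|)-\eta_o(|z|)&&(i=o+j,\ 1\le j\le q),\\ \varepsilon z_{i+1}&=\eta_i(|z|)-\delta\Big(g_{t0}\,\eta_o(|z|)+\sum_{j=1}^qg_{tj}z_{o+j}\Big)&&(i=o+q+t,\ 1\le t\le q').\end{aligned} \tag{6}$$

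The objective is

$$\phi(x)=\rho\big(|z_1|+\dots+|z_{2k+1}|+|z_m|\big)-\tfrac12\big(x_o+|z_o|\big).$$

With $w=u+v$, the function in Lemma 8 can be taken as

$$\ell(u,v)=\rho\,(w_1+\dots+w_{2k+1}+w_m)-u_o.$$

Its coefficient pairs are $(\rho,\rho)$, $(0,0)$ and $(-1,0)$, and they belong to a multiplier. In each pair both entries are positive or their product is zero, so the origin is M-stationary.

**Lemma 17** (Encoding Inequalities)**.** *The form (6) satisfies $k$-MFCQ and has the following properties.*

(a) *Let $\xi\in[-1,1]^q$ satisfy $g_t(\xi)\ge1$ for all $t$. Then there is $(u,v)\in\mathcal R$ with $\ell(u,v)<0$ and $w_m=0$, such that $u_{o+j}-v_{o+j}=\xi_jw_{o+j}$ for $1\le j\le q$ and $v_i=0$ for all other $i$.*

(b) *If $\ell$ is negative somewhere on $\mathcal T$, then some $\xi\in\{-1,1\}^q$ satisfies $g_t(\xi)>-1$ for all $t$.*

*Proof.* Write (6) as $A|z|=Bz$. The rows of $A$ are $\eta_i-\eta_o$ and $\eta_i-\delta g_{t0}\eta_o$, so columns $n,\dots,m-1$ form the identity. The columns of $B$ have $\ell_1$-norm at most $\varepsilon+\delta\Gamma<\frac12m^{-3k-1}$. Lemma 11 gives $k$-MFCQ.

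Write $u_i-v_i=\theta_iw_i$ with $\theta_i\in[-1,1]$, and put $\xi_j=\theta_{o+j}$. The equations of $\mathcal R$ become

$$\begin{aligned}w_i&=p_w(i)+\eta_o(w)+\varepsilon\theta_{i+1}w_{i+1}&&(i=o+j),\\ w_i&=p_w(i)+\delta\Big(g_{t0}\,\eta_o(w)+\sum_jg_{tj}\xi_jw_{o+j}\Big)+\varepsilon\theta_{i+1}w_{i+1}&&(i=o+q+t).\end{aligned} \tag{7}$$

Consider any real solution $w$ of (7) with $w_o=1$, $|w_m|\le\varepsilon$ and $|p_w(i)|\le\varepsilon$ for $1\le i\le m$. Then $|\eta_o(w)-1|\le\varepsilon$. Let $M=\max_{i\ge n}|w_i|$. If $M>2$, the equation for a maximizing index gives

$$M\le1+2\varepsilon+\varepsilon M\qquad\text{or}\qquad M\le\varepsilon+(\delta\Gamma+\varepsilon)M.$$

Both are impossible, since $\varepsilon\le\frac1{32}$ and $\delta\Gamma\le\frac14$. So $M\le2$. The two lines of (7) now give, in turn,

$$|w_{o+j}-1|\le4\varepsilon,\qquad |w_{o+q+t}-\delta g_t(\xi)|\le3\varepsilon+4\varepsilon\delta\Gamma\le4\varepsilon=\frac\delta2. \tag{8}$$

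For (a), set $\theta_{o+j}=\xi_j$ and all other $\theta_i=1$. Fix $w_1=\dots=w_{2k+1}=w_m=0$ and $w_o=1$, so that $p_w=0$. Then (7) is a square linear system for $w_n,\dots,w_{m-1}$. It is strictly diagonally dominant and therefore solvable. By (8) its solution is positive. The vectors with entries $u_i=\frac12(1+\theta_i)w_i$ and $v_i=\frac12(1-\theta_i)w_i$ have the required properties, with $\ell=-1$.

For (b), let $(u,v)\in\mathcal T$ with $\ell(u,v)<0$. We may take $\theta\in\{-1,1\}^m$. We have $u_o>0$ and scale to $w_o=u_o=1$. Then $w_1+\dots+w_{2k+1}+w_m<1/\rho$. The Lagrange polynomials for the nodes $1,\dots,2k+1$ are bounded in modulus by $m^{2k}$ on $\{1,\dots,m\}$. Hence $|p_w(i)|\le\varepsilon$ and $w_m\le\varepsilon$. Now (8) and $w\ge0$ give $g_t(\xi)\ge-\frac12$. □

**Proposition 18** (Hardness for $r\ge2k+3$)**.** *Fix $k\ge0$ and $r\ge2k+3$. Consider piecewise linear abs-normal forms in $n=r$ variables for which the origin has rank $r$, satisfies $k$-MFCQ and is M-stationary.*

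(a) *For such forms with rational data, deciding whether the origin is B-stationary is coNP-complete. So is deciding whether it is a local minimizer.*

(b) *For every $d\ge3$ there is such a form with defect $d$ and*

$$N\ge\binom{d-2}{\lfloor(d-2)/2\rfloor}\ge\frac{2^{d-2}}{d-1}.$$

*Proof.* It suffices to treat $r=2k+3$. For larger $r$ we add new variables with switching equations $z_i=x_i$ that occur nowhere else. These have $\kappa_i^\pm=0$, so they affect neither $k$-MFCQ, nor $d$, nor the multipliers.

(a) For piecewise linear forms, B-stationarity and local minimality coincide. Membership in coNP was noted in Section 2. Given a 3-SAT formula in $q$ variables, represent its literals by $\pm\xi_j$, and let $g_t$ be $2$ plus the sum of the three literals of clause $t$. On $\{-1,1\}^q$ we have $g_t\ge1$ if the clause is satisfied and $g_t=-1$ otherwise. By Lemmas 8 and 17, the origin is B-stationary for (6) if and only if the formula is unsatisfiable. The form (6) is computed in polynomial time.

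(b) Let $q=d-2$ and

$$h(\xi)=\sum_{j=1}^q\frac{1+\xi_j}2-\Big\lfloor\frac q2\Big\rfloor,\qquad g_1=4h-1,\qquad g_2=3-4h.$$

On $\{-1,1\}^q$ the function $h$ is integer valued, so $g_1\le-1$ or $g_2\le-1$. By Lemma 17(b) the origin is B-stationary.

For $\xi\in\{-1,1\}^q$ with $h(\xi)=0$, let $\sigma(\xi)$ be the branch with entries $\xi_j$ in positions $o+j$ and $+$ elsewhere. Suppose a pattern $\tau$ contains two different branches $\sigma(\xi)$ and $\sigma(\xi')$. There is $j$ with $\xi_j=-1$ and $\xi_j'=1$, so $\tau_{o+j}=*$. Replacing $\xi_j$ by $0$ gives a point with $h=\frac12$ and $g_1=g_2=1$. Lemma 17(a) then yields an element of $\mathcal R_\tau$ with $\ell<0$, so no single multiplier certifies $\tau$.

Hence the $\binom q{\lfloor q/2\rfloor}$ branches $\sigma(\xi)$ need pairwise different multipliers. □

## 5 General MPECs

In this section we drop the triangular structure and allow arbitrary smooth equality constraints. Both thresholds move down by one.

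**Proposition 19** (Thresholds for General MPECs)**.** *Consider general MPECs (2) that satisfy $k$-MFCQ.*

(a) *If $r\le2k$, then MPEC-LICQ holds.*

(b) *If $r=2k+1$, then every defect $d$ occurs, but $N=1$. In particular, local minimizers are strongly stationary.*

(c) *For each fixed $k$ and $r\ge2k+2$, deciding B-stationarity from rational derivatives is coNP-complete, and $N\ge2^{d-2}/(d-1)$ occurs for every $d\ge3$.*

*Proof.* (a) If $d\ge1$, choose $0\ne\lambda\in K$ with $\kappa_i^+(\lambda)=0$ for $\min(d-1,m)$ indices. It has at most $[r+1]^+\le2k+1$ signed indices, contradicting Lemma 6.

(b) Apply Lemma 14 with $K'=K$ and $S=\mathcal D$. A nonzero element of $\mathcal R$ has at most $2k$ zero pairs, hence at least $d+1$ nonzero pairs. An extreme ray has at most $d+1$ nonzero components, so it lies in $\mathcal T$. Thus $\ell\ge0$ on $\mathcal T$ implies $\ell\ge0$ on $\mathcal R$, and $N=1$ by Lemma 8.

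For examples, take $m=2k+1+d$ and the constraints $\eta_i(u+v)=0$ for $2k+2\le i\le m$. Lemma 11 applies with $B=0$.

(c) For $r\ge2k+3$ this follows from Prop. 18. For $r=2k+2$, take the constraints $A(u+v)=B(u-v)$ belonging to (6) and the objective $\ell$, and delete pair $m$. There remain $m-1$ pairs and $d$ equations, so $r=2k+2$.

Column $m$ of $A$ is zero, so the index $m$ was never signed, and $k$-MFCQ persists by Lemma 6. Lemma 17(a) remains valid because its direction has $w_m=0$. Lemma 17(b) remains valid because $\mathcal T$ has only become smaller. The proof of Prop. 18 now applies unchanged. □

For $k=0$, part (b) is related to the known convexity of the solution set of an interval linear system that stays within one orthant, cf. [12].

## 6 Conclusion

For unconstrained problems in abs-normal form, MFCQ on partially tightened branch problems forces LIKQ once $\lfloor r/2\rfloor$ pairs may be tightened, and in general no sooner. In the borderline case $r=2k+2$, LIKQ may fail by any amount, but the relaxed cone has at most $d$ extreme rays that violate complementarity. This gives a polynomial test for B-stationarity with the smallest number of multipliers that the defect allows. One dimension higher the test is coNP-complete. Compared with general equality constrained MPECs, the triangular structure of the abs-normal form delays hardness by exactly one dimension.

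We have not studied the cost of verifying $k$-MFCQ itself, nor problems with additional smooth inequality constraints.

## A On the Linearization of the Counterpart MPEC

Multiplying $c$ by a constant invertible matrix only reparametrizes $K$. It leaves $\mathcal R$, $k$-MFCQ and the multiplier components $\mu$ unchanged.

*Proof of Lemma 9.* Let $G=(I-L\hat\Sigma)^{-1}$, and let $e_i$ denote the unit vectors. We have $\partial_yc=-Z$, $\partial_{u_i}c=e_i-Le_i$ and $\partial_{v_i}c=-e_i-Le_i$. Replace $c$ by $Gc$.

For $i\in\mathcal U_+$ the column $\partial_{u_i}c$ equals $(I-L\hat\Sigma)e_i$ and becomes $e_i$. For $i\in\mathcal V_+$ the column $\partial_{v_i}c$ becomes $-e_i$ in the same way. So the elements of $K$ are the vectors supported on $\mathcal D$ that annihilate $GZ$. This identifies $K$ with $\ker\tilde Z^T$ and gives $d=m-\operatorname{rank}\tilde Z$.

For $i\in\mathcal D$ we have $\hat\Sigma e_i=0$ and hence $Ge_i=e_i$. The two columns of pair $i$ become $\pm e_i-GLe_i$, which yields (3).

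Finally, the multipliers depend on the objective only through its gradient, so we may take $\varphi=a_0^Ty+a_+^Tu+a_-^Tv$. Then

$$\varphi-\tfrac12(a_+-a_-)^Tc=a_0^Ty+\tfrac12(a_++a_-)^T(u+v)+\tfrac12(a_+-a_-)^TF(y,u+v)$$

has the form $f(y,u+v)$. Subtracting a combination of the constraints from the objective only shifts $\lambda$. □

The recursions in Sections 3 and 4 can be written as $z=Px+Qz+L'|z|$, where $Q$ and $L'$ are strictly lower triangular and $P$ consists of the $n\times n$ identity followed by $d$ zero rows. This is the abs-normal form with $Z=(I-Q)^{-1}P$ and $L=(I-Q)^{-1}L'$. It has rank $n$ at the origin.

Up to scaling of rows, $(I-Q)c$ consists of the functions $u_i-v_i-y_i$ for $i\le n$, followed by $A(u+v)-B(u-v)$. Only the first $n$ rows contain $y$, so every element of $K$ vanishes on them. Hence $K$, the forms $\kappa_i^\pm$ and the cone $\mathcal R$ are those of the MPEC in Lemma 11.
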